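\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mas}{\mathtt{mas}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\tir}{\widetilde{r}}
\newcommand{\Robl}{R^{\mathrm{obl}}_T}
\newcommand{\Rnon}{R^{\mathrm{non}}_T}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tTheta}{\widetilde{\Theta}}

\title{Nonstochastic Multi-Armed Bandits\\ with Side Observations Across Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonstochastic bandits in which playing an action can reveal losses from other rounds, as when connecting to a server gives access to its recent log. A feedback system specifies which losses each action reveals, which rounds they belong to, and when they arrive. For every time-invariant system in which the player sees its own loss, we determine the minimax regret against oblivious adversaries at long horizons, up to logarithmic factors. It is $\sqrt{(1+\alpha(M))T}$, where $M$ counts the observations and $\alpha(M)$ is a weighted independence number. Observations of other rounds are therefore worth as much as observations of other actions, with no statistical assumption on the losses. For example, if each of $K$ actions reveals its own last $W$ losses, the minimax regret is $\sqrt{KT/W}+\sqrt{T}+K$, up to logarithmic factors, for all $T\ge K$. For systems that reveal past and present losses we also determine the long-horizon rate against nonoblivious adversaries. It depends only on the age of the freshest observations, and in the example it is $\sqrt{KT}$ for every $W$.
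\end{abstract}

\section{Introduction}

In a nonstochastic decision problem, a player picks one of $K$ actions in each of $T$ rounds and is compared with the best single action. The optimal regret is of order $\sqrt{T\ln K}$ when all losses are revealed \cite{CL06}, and $\sqrt{KT}$ when only the loss of the chosen action is revealed \cite{ACFS02,AB09}. Feedback graphs, introduced by Mannor and Shamir \cite{MS11}, describe the range in between: playing a node reveals the losses of its out-neighbors. Alon, Cesa-Bianchi, Gentile, Mannor, Mansour and Shamir \cite{ACGMMS14} showed that for a directed graph $G$ and a long horizon, the minimax regret is $\sqrt{\alpha(G)T}$ up to logarithmic factors, where $\alpha(G)$ is the independence number.

In that model, every observation concerns the round in which it is made. Many actions, however, keep records. A client that connects to a server may read its recent latencies. An investor who moves to a fund receives its past statements. A buyer who orders from a supplier may be sent its prices for the following weeks. In each case one play tells us about many rounds. Alon et al.\ \cite[Section~5, Question~4]{ACGMMS14} ask for a model and an analysis of feedback whose effects are not confined to a single round, and we take up that question here.

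Consider the simplest instance, where each action reveals its own last $W$ losses. If the losses were i.i.d., a play would bring up to $W$ samples, and $\sqrt{KT/W}$ would be the natural rate. For arbitrary losses there is a good reason to expect no gain at all. The adversary can hold each loss constant for $W$ rounds, so that the $W$ observations are copies of one. Importance-weighted estimates are then as noisy as they are under bandit feedback.

We show that this pessimistic argument fails against an oblivious adversary, and that its conclusion is correct against a nonoblivious one. Our results apply to a general model, in which playing $j$ reveals a prescribed set of losses, of any actions, at any offsets from the current round, and with any delays. As in \cite{ACGMMS14}, the player always sees its own loss at once.

\paragraph{Oblivious setting.}
Let $m_{ji}$ be the number of losses of action $i$ revealed by one play of action $j$. Let $M=(m_{ji})$, and let $1/\alpha(M)$ be the minimum of $p^\top Mp$ over probability vectors $p$. We give an algorithm (Exp3-DUEL) with regret
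\[
\tO\Bigl(\sqrt{(1+\alpha(M))\,T}+D+\mas(G^*)\Bigr).
\]
Here $D$ bounds the offsets and delays, and $\mas(G^*)\le K$ is the size of a maximum acyclic subgraph of a graph derived from $M$. We prove a matching lower bound for long horizons, for every system. The leading term thus depends only on how many observations a play brings. It does not matter which rounds they concern or when they arrive. The lower bound uses i.i.d.\ losses, so at long horizons arbitrary loss sequences are no harder than i.i.d.\ ones, up to logarithmic factors.

If action $i$ reveals its own last $W_i$ losses, we obtain the minimax rate at every horizon: it is $\sqrt{(1+\sum_i1/W_i)T}+K$ for $T\ge K$. With logs of length $K$, a player who only ever observes the action it plays has regret $\tO(\sqrt T+K)$. If each node of a graph $G$ reveals the last $W$ losses of its out-neighbors, the regret is $\tO\bigl(\sqrt{(1+\alpha(G)/W)T}+\mas(G)\bigr)$. The quantity $\mas(G)$ appears in the upper bounds of \cite{ACGMMS14}, where it does not reflect the minimax rate. Here we show that it cannot be replaced by $\alpha(G)$.

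\paragraph{Nonoblivious setting.}
Suppose that plays reveal only past and present losses. Let $G_d$ be the graph of those observations that arrive less than $d$ rounds after the loss occurred. At long horizons the minimax regret is $\tTheta(\sqrt{\kappa T})$, where $\kappa=\min_{d\ge1}\bigl(d+\alpha(G_d)\bigr)$. Now only the age of the freshest observations matters, and logs are worthless. The two adversaries, which give the same rate for ordinary feedback graphs, can be separated by a factor of nearly $\sqrt K$.

\medskip
The lower bound for nonoblivious adversaries shows that the usual analysis of exponential weights, which is valid against them, cannot give our main result. We do not try to make the loss estimates accurate, since on some sequences they cannot be. Instead, we express their excess variance as a weighted sum of autocorrelations of the losses. A player who sees its own loss can earn such a sum, by holding two actions for a while and leaning toward the one that has recently done better. With the right weights, these earnings cancel the excess variance on every loss sequence. An oblivious adversary who makes the observations redundant thereby makes the losses predictable, and gains nothing overall.

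The closest earlier work concerns observations of the current round. Besides \cite{MS11,ACGMMS14}, this includes graphs without self-loops \cite{ACDK15}, sharper logarithmic factors \cite{EECC23}, short horizons \cite{KC23}, and graphs whose weights describe observation noise \cite{KNV16}. Seldin et al.\ \cite{SBCA14} obtain $\tO(\sqrt{KT/W})$ by observing $W$ different actions in each round. Work on delayed feedback \cite{WO02,JGS13,CGMM16,HC22} postpones the observations of a round, but does not let one play reveal several rounds. Our nonoblivious upper bound is an analogue of the $\tO(\sqrt{(d+K)T})$ bound of \cite{CGMM16}. In the temporal feedback graphs of Gatmiry and Schneider \cite{GS24}, whole loss vectors are visible, and visibility does not depend on the actions played. We know of no earlier improvement on $\sqrt{KT}$ from the history of the played action.

Several of our tools are borrowed. We use a floor on the weights \cite{HW98}, action-dependent learning rates \cite{GSE14}, baseline subtraction in loss estimates \cite{HK11}, and the doubling rule for online set cover \cite{AAABN09}. Trend-following bets appear in \cite{KP11}, and negative regret is used to offset importance weighting in \cite{ALNS17}. What is new is the matching of the bets to the covariance of the estimates.

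\paragraph{Paper Organization:}
Section~\ref{s:prel} defines the model and its parameters. Section~\ref{s:obl} treats oblivious adversaries, with the algorithm in Section~\ref{ss:alg} and the lower bounds and examples in Section~\ref{ss:lower}. Section~\ref{s:non} treats nonoblivious adversaries, and Section~\ref{s:conc} lists open questions. The proofs are in the appendices, grouped by section.

\section{Learning protocol, notation, and preliminaries}\label{s:prel}

The action set is $V=\{1,\dots,K\}$, with $K\ge2$. In round $t=1,\dots,T$ the player picks $I_t\in V$ and suffers the loss $\ell_{I_t,t}\in[0,1]$. Each action $j$ has a finite \emph{feedback set} $S_j$ of triples $(i,a,d)$. Here $i\in V$, the \emph{offset} $a$ is an integer, and the \emph{age} $d$ is an integer with $d\ge\max\{0,-a\}$. If $I_t=j$, then for each $(i,a,d)\in S_j$ the loss $\ell_{i,t+a}$ is revealed at the end of round $t+a+d$, provided that the rounds involved exist. The constraint on $d$ says that a loss is never revealed before it occurs, or before the play that triggers it. We assume $(j,0,0)\in S_j$ for all $j$.

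The \emph{feedback system} $\{S_j\}_{j\in V}$ is fixed and known to the player, as is $T$. Its \emph{span} $D$ is the least positive integer that bounds all $|a|$ and $d$. The system is \emph{retrospective} if all offsets satisfy $a\le0$. An ordinary feedback graph has only triples $(i,0,0)$. A \emph{log of length $W$} for action $i$ consists of the triples $(i,-a,a)$ with $0\le a<W$. A subscription to the coming losses of $i$ consists of triples $(i,a,0)$ with $a>0$.

An \emph{oblivious} adversary fixes all losses in advance. A \emph{nonoblivious} adversary may let the losses of round $t$ depend on $I_1,\dots,I_{t-1}$. In both cases the regret is
\[
\max_{i\in V}\E\Bigl[\sum_{t=1}^T\bigl(\ell_{I_t,t}-\ell_{i,t}\bigr)\Bigr],
\]
and we write $\Robl$ and $\Rnon$ for its minimax values. Since no loss is revealed early, the full-information lower bound \cite[Section~3.7]{CL06} gives $\Rnon\ge\Robl=\Omega(\sqrt T)$ for every system.

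All our graphs are directed and contain every self-loop, and $j\to i$ denotes an arc. The independence number $\alpha(G)$ is the largest size of a set with no arc between distinct nodes. The number $\mas(G)\ge\alpha(G)$ is the largest size of a set that induces no directed cycle other than self-loops. We use the following inequality \cite[Lemma~10]{ACGMMS14}: for every probability vector $p$ with positive entries,
\begin{equation}\label{e:mas}
\sum_{i\in V}\frac{p_i}{\sum_{j\to i}p_j}\le\mas(G)~.
\end{equation}

The \emph{multiplicity} $m_{ji}$ is the number of distinct offsets $a$ such that $(i,a,d)\in S_j$ for some $d$. Let $M=(m_{ji})$ and $\mu=\max_{j,i}m_{ji}$. With $\Delta_K$ denoting the probability simplex, define
\begin{equation}\label{e:alpha}
\frac1{\alpha(M)}=\min_{p\in\Delta_K}\sum_{j,i}m_{ji}\,p_j\,p_i~.
\end{equation}
If $M$ is the adjacency matrix of a symmetric graph $G$, self-loops included, then $\alpha(M)=\alpha(G)$ by the Motzkin--Straus theorem \cite{MS65}. Symmetrizing $M$ shows that $\alpha(G)\le\alpha(M)\le2\alpha(G)$ for a directed graph. If $M$ is diagonal, then $\alpha(M)=\sum_i1/m_{ii}$. Finally, the graph $G^*$ has an arc $j\to i$ whenever $m_{ji}\ge m_{ii}$, that is, whenever $j$ reveals as many losses of $i$ as $i$ itself does.

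Throughout,
\[
\Lambda=\ln(2KT),\qquad c=10^{-6},\qquad b=2^{11}\Lambda/c~.
\]
The notation $O,\Omega$ hides universal constants, and $\tO,\tTheta$ also hide powers of $\Lambda$. We have not optimized either.

\section{The oblivious setting}\label{s:obl}

\subsection{Upper bound: the Exp3-DUEL algorithm}\label{ss:alg}

Time is divided into blocks $B_k=\{kD+1,\dots,(k+1)D\}$ for $k=0,\dots,N+1$, where $N=\lfloor T/D\rfloor-2$. Any remaining rounds are played arbitrarily. In block $k$ the player has a distribution $p_k$ over actions. For $s\in B_k$ we write
\[
\bar\ell_s=\sum_jp_{j,k}\,\ell_{j,s},\qquad r_i(s)=\bar\ell_s-\ell_{i,s},\qquad r_{i,k}=\sum_{s\in B_k}r_i(s)~.
\]
Each round is either a \emph{probe} or a \emph{duel}. Probes yield estimates $\hr_{i,k}$ of $r_{i,k}$, from which later distributions are computed. Duels pay for the variance of these estimates.

\begin{algorithm}[t]
\caption{The weight procedure}\label{a:weights}
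\textbf{Parameters:} a graph $G$ and a rate $\eta>0$.

\textbf{Initialize:} $\eta^{(h)}=2^{-h}\eta$, and $H\ge0$ is the least integer with $\eta^{(H)}\le1/(bKT)$. Set $w_{i,k}=1/K$ for $k\le1$, $Y_{i,k}=\nu_k=0$ for $k\le0$, and $z^{(h)}_j=1/K$ for $h<H$.

\smallskip
\textbf{Output for block $k=-1,0,1,\dots$} (uses only the inputs for blocks up to $k-5$):
\begin{enumerate}
\item The \emph{level} $h_{i,k}$ is the least $h<H$ with $\min_{k'\le k-5}Y_{i,k'}>-3\Lambda/\eta^{(h)}$, or $H$ if there is none. Set $\eta_{i,k}=\eta^{(h_{i,k})}$.
\item Set $p_{i,k}=\eta_{i,k}w_{i,k-4}/Z_k$, where $Z_k=\sum_j\eta_{j,k}w_{j,k-4}$.
\item For each $h<H$, let $U=\{i:h_{i,k}\le h\}$. While some $i\in U$ has $\sum_{j\in U:\,j\to i}z^{(h)}_j<1$, double every term of that sum.
\item Set $\displaystyle f_{j,k}=b\sum_{h=h_{j,k}}^{H-1}\eta^{(h)}z^{(h)}_j$, \ $\displaystyle y_{j,k}=\frac{p_{j,k}}{32}+f_{j,k}+\frac1{KT}$, \ $\displaystyle\rho_{i,k}=\min\Bigl\{\eta,\frac1b\sum_{j\to i}y_{j,k}\Bigr\}$.
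\end{enumerate}
\textbf{On input $(\hr_{i,k})_{i\in V}$ for block $k=1,2,\dots$:}
\begin{enumerate}\setcounter{enumi}{4}
\item Clip $\hr_{i,k}$ to $[-c/\rho_{i,k},\,c/\rho_{i,k}]$ and call the result $\tir_{i,k}$. Set
\[
g_{i,k}=\tir_{i,k}-\sum_jp_{j,k}\tir_{j,k},\qquad v_k=\sum_ip_{i,k}\,\rho_{i,k}\,\tir_{i,k}^{\,2},\qquad\nu_k=\frac{\nu_{k-1}}2+\frac{v_k}c~.
\]
\item Set $Y_{i,k}=Y_{i,k-1}+g_{i,k}-\nu_k$ and $w_{i,k+1}=\max\bigl\{w_{i,k}\,e^{\eta_{i,k}(g_{i,k}-\nu_k)},\,1/(KT)\bigr\}$.
\end{enumerate}
\end{algorithm}

\paragraph{Weights.}
The distributions come from Algorithm~\ref{a:weights}, a delayed form of exponential weights, which we run on $G^*$. One probe reveals many losses, so it can move an estimate by the inverse of the observation probability. The learning rate of an action must therefore stay below the probability of observing it. We cannot afford to observe poor actions often, so an action's rate is halved each time its deficit doubles. The extra probabilities $f_{j,k}$ keep each action observed at the rate it needs, using only actions whose level is no higher than its own. In block $k$, action $j$ is probed with probability
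\begin{equation}\label{e:x}
x_{j,k}=\frac{p_{j,k}}4+f_{j,k-1}+f_{j,k}+f_{j,k+1}+\frac1{KT}~.
\end{equation}
Lemma~\ref{l:weights} in the appendix shows that $\sum_jx_{j,k}\le1/2$, and that $y_{j,k}\le x_{j,k'}$ whenever $|k-k'|\le1$.

\paragraph{Estimates.}
For each pair $(j,i)$, fix a set $A_{ji}$ of $\min\{m_{ji},m_{ii}\}$ offsets at which $j$ reveals $i$, and let $q_{i,k}=\sum_jy_{j,k}|A_{ji}|$. Let $J_u=j$ if round $u$ is a probe of $j$, and $J_u=\bot$ if it is a duel. Fix $i$ and $1\le k\le N$. For $s\in B_k$ and $u\in B_{k'}$ with $|k-k'|\le1$, define
\[
\zeta_{s,u}=\frac1{q_{i,k}}\sum_{j:\,s-u\in A_{ji}}\frac{y_{j,k}}{x_{j,k'}}\Ind{J_u=j},\qquad
\zeta^\circ_{s,u}=\zeta_{s,u}-\frac1{q_{i,k}}\sum_{j:\,s-u\in A_{ji}}y_{j,k}~.
\]
Thus $\zeta_{s,u}$ is the importance weight of an observation of $\ell_{i,s}$ triggered in round $u$, and $\zeta^\circ_{s,u}$ is its centered version. Let $e_s=\sum_j(p_{j,k}/x_{j,k})\,\ell_{j,s}\Ind{J_s=j}\in[0,4]$, which estimates $\bar\ell_s$. Our estimate is
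\begin{equation}\label{e:est}
\hr_{i,k}=\sum_{s\in B_k}\Bigl(e_s\Bigl(1+\sum_{u\ne s}\zeta^\circ_{s,u}\Bigr)-\ell_{i,s}\sum_u\zeta_{s,u}\Bigr).
\end{equation}
It can be computed at the end of block $k+1$. The terms $e_s\zeta^\circ_{s,u}$ have mean zero. Their purpose is to remove the noise caused by trends common to all actions, which no duel could exploit.

\paragraph{Duels.}
For $s,t\in B_k$, define
\begin{equation}\label{e:gamma}
\Gamma_{i,k}(s,t)=\rho_{i,k}\Bigl(1+\frac1{q_{i,k}^2}\sum_jy_{j,k}\,\bigl|\{u:s-u\in A_{ji},\ t-u\in A_{ji}\}\bigr|\Bigr).
\end{equation}
This $D\times D$ matrix records how often the losses $\ell_{i,s}$ and $\ell_{i,t}$ are revealed by the same probe. A duel bets on a trend with exactly these weights; see Algorithm~\ref{a:duel}.

\begin{algorithm}[t]
\caption{The Exp3-DUEL algorithm (for the oblivious setting)}\label{a:duel}
\textbf{Parameter:} a rate $\eta>0$. Run Algorithm~\ref{a:weights} on $G^*$ with this rate.

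\textbf{For} $k=0,\dots,N+1$:
\begin{enumerate}
\item Compute $x_{j,k}$ from (\ref{e:x}), and let $\pi_k=1-\sum_jx_{j,k}$.
\item Draw $X$ and $X'$ independently from $p_k$.
\item In each round $t\in B_k$, draw $J_t$ afresh, with $\Pr(J_t=j)=x_{j,k}$ and $\Pr(J_t=\bot)=\pi_k$.
\begin{enumerate}
\item (Probe.) If $J_t=j$, play $j$ and set $\widehat\phi_t=0$.
\item (Duel.) If $J_t=\bot$, let $\displaystyle\beta_t=\frac{32}c\sum_{s\in B_k,\ s<t}\Gamma_{X,k}(s,t)\,\widehat\phi_s$.

With probability $\frac12+\beta_t$, play $X$ and set $\widehat\phi_t=-\ell_{X,t}\big/\bigl(\pi_k(\frac12+\beta_t)\bigr)$.

Otherwise play $X'$ and set $\widehat\phi_t=\ell_{X',t}\big/\bigl(\pi_k(\frac12-\beta_t)\bigr)$.
\end{enumerate}
\item If $k\ge2$, give the estimates (\ref{e:est}) for block $k-1$ to Algorithm~\ref{a:weights}.
\end{enumerate}
\end{algorithm}

\medskip
Let \emph{Exp3-PROBE} be the variant that replaces every duel by a fresh draw from $p_k$. Let $\E_k$ denote expectation given the history $\F_k$ up to the end of block $k-2$. The next three lemmas, proved in Appendix~\ref{app:upper}, assume that
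\begin{equation}\label{e:eta}
\frac1T\le\eta\le\frac1{b\,\bigl(D+200\,\mas(G^*)\Lambda\bigr)}~.
\end{equation}

\begin{lemma}\label{l:base}
If the adversary is oblivious, or if the system is retrospective, then the regret of Exp3-PROBE is at most
\[
\frac\Lambda\eta+\frac2c\sum_{k=1}^N\E\Bigl[\sum_ip_{i,k}\,\rho_{i,k}\,\hr_{i,k}^{\,2}\Bigr]+O\bigl(D+\Lambda^4\mas(G^*)\bigr).
\]
\end{lemma}

Below, $r_i$ denotes the vector $(r_i(s))_{s\in B_k}$.

\begin{lemma}\label{l:var}
Against an oblivious adversary, $\ \rho_{i,k}\,\E_k\bigl[\hr_{i,k}^{\,2}\bigr]\le4\,r_i^\top\Gamma_{i,k}\,r_i+36\tr\Gamma_{i,k}$.
\end{lemma}

The trace equals $\rho_{i,k}D(1+1/q_{i,k})$, which is the variance we would have if all observations were independent. The quadratic form can be far larger when the losses persist over time. It is, however, what the duels earn.

\begin{lemma}\label{l:duel}
The bets satisfy $|\beta_t|\le1/4$. Against an oblivious adversary, the expected loss of Exp3-DUEL in block $k$ is smaller than that of Exp3-PROBE by at least
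\[
\E\Bigl[\sum_ip_{i,k}\Bigl(\frac8c\,r_i^\top\Gamma_{i,k}\,r_i-\frac{16}c\tr\Gamma_{i,k}\Bigr)\Bigr].
\]
\end{lemma}

When the three lemmas are combined, the quadratic forms cancel. The remaining traces are controlled by $\alpha(M)$, which gives our main result (proof in Appendix~\ref{app:main}).

\begin{theorem}\label{t:main}
For every feedback system, Exp3-DUEL with a suitable rate $\eta$ has regret
\[
O\Bigl(\Lambda^{3/2}\sqrt{(1+\alpha(M))\,T}+\Lambda^4\bigl(D+\mas(G^*)\bigr)\Bigr)
\]
against every oblivious adversary.
\end{theorem}

The player may ignore any triples other than $(j,0,0)$, so the bound may be minimized over subsystems. Given $\eta$, the algorithm runs in polynomial time. As in \cite{ACGMMS14}, the tuning involves quantities that are hard to compute. Any upper bounds on $\alpha(M)$ and $\mas(G^*)$ can be used instead, both in the tuning and in the guarantee.

\subsection{Lower bounds, and bandits with logs}\label{ss:lower}

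The leading term of Theorem~\ref{t:main} is optimal for every system. The results of this subsection are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{t:lower}
For every feedback system, $\Robl=\Omega\bigl(\sqrt{(1+\alpha(M))T}\bigr)$ whenever $T\ge\mu^2\alpha(M)^3$. If some minimizer in (\ref{e:alpha}) has full support, then $T\ge\alpha(M)$ suffices.
\end{theorem}

Hence
\[
\Robl=\tTheta\Bigl(\sqrt{(1+\alpha(M))\,T}\Bigr)\qquad\text{for all }T\ge\max\bigl\{\mu^2\alpha(M)^3,\ D^2,\ \mas(G^*)^2\bigr\}.
\]
For ordinary feedback graphs $\mu=1$, and the horizon condition of Theorem~\ref{t:lower} is that of \cite[Theorem~5]{ACGMMS14}. When actions reveal only their own logs, no condition on the horizon is needed.

\begin{corollary}\label{c:logs}
Suppose that each action $i$ reveals only its own log, of length $W_i\ge1$. Then for every $T$,
\[
\Robl=\tTheta\Bigl(\min\Bigl\{T,\ \sqrt{\Bigl(1+\sum\nolimits_i1/W_i\Bigr)T}+K\Bigr\}\Bigr).
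\]
\end{corollary}

When logs are combined with a feedback graph, the two savings multiply.

\begin{corollary}\label{c:graph}
Suppose that each node of a graph $G$ reveals a log of length $W$ for each of its out-neighbors, itself included. Then
\[
\Robl=\tO\Bigl(\sqrt{(1+\alpha(G)/W)\,T}+\mas(G)\Bigr).
\]
The first term is also a lower bound, up to a constant factor, when $T\ge8\alpha(G)^3/W$.
\end{corollary}

For a symmetric graph and $W\ge\alpha(G)$, this bound is $\tO(\sqrt T+\alpha(G))$. One might hope for the same in the directed case, since directed and symmetric graphs have the same long-horizon rate when there are no logs. This is false.

\begin{theorem}\label{t:mas}
Let $G$ be the disjoint union of $\alpha$ total orders, each on $n\ge2$ nodes, so that $\alpha(G)=\alpha$ and $\mas(G)=\alpha n$. In the setting of Corollary~\ref{c:graph}, for every $W$ and every $T\ge\alpha$,
\[
\Robl\ge\tfrac18\min\bigl\{\mas(G),\sqrt{\alpha T}\bigr\}.
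\]
\end{theorem}

Together with Corollary~\ref{c:graph} and the $\tO(\sqrt{\alpha T})$ bound of \cite{ACGMMS14}, this shows that for these graphs and $W\ge\alpha$, the minimax regret is $\tTheta\bigl(\sqrt T+\min\{\mas(G),\sqrt{\alpha T}\}\bigr)$.

The term $D$ in Theorem~\ref{t:main} cannot be dropped either. If each action reveals all other losses of the current round at age $D$, then $\alpha(M)=\mas(G^*)=1$. Yet for $T=K=D$ the game is an ordinary bandit problem, with regret $\Omega(D)$.

\section{The nonoblivious setting}\label{s:non}

A duel presumes that a trend continues after the player has noticed it. A nonoblivious adversary can end the trend as soon as the action is played. This changes the parameter that governs the regret.

For $d\ge1$, let $G_d$ have an arc $j\to i$ whenever $S_j$ contains a triple $(i,a,d')$ with $d'<d$. Define
\[
\kappa=\min_{d\ge1}\bigl(d+\alpha(G_d)\bigr).
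\]

\begin{theorem}\label{t:non}
For every retrospective feedback system and every $d\ge1$,
\[
\Rnon=O\Bigl(\Lambda^{3/2}\sqrt{(d+\alpha(G_d))\,T}+\Lambda^4\bigl(d+\mas(G_d)\bigr)\Bigr).
\]
Moreover, $\Rnon=\Omega(\sqrt{\kappa T})$ whenever $T\ge\kappa^3$. In particular, $\Rnon=\tTheta(\sqrt{\kappa T})$ for all $T\ge\max\{\kappa^3,K^2\}$.
\end{theorem}

The proof is in Appendix~\ref{app:non}. The upper bound is attained by Exp3-PROBE, keeping a single observation for each arc of $G_d$.

In the setting of Corollary~\ref{c:graph} we have $G_d=G$ for all $d$. The long-horizon rate is thus $\sqrt{\alpha(G)T}$, whatever the length of the logs. For instance, if each action reveals its own last $K$ losses and $T\ge(K+1)^3$, then
\[
\Robl=\tTheta(\sqrt T)\qquad\text{while}\qquad\Rnon=\tTheta(\sqrt{KT})~.
\]
The same feedback is as good as full information against one adversary, and no better than bandit feedback against the other.

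\section{Conclusions and Open Questions}\label{s:conc}

We extended feedback graphs to observations that cross rounds, and determined the long-horizon minimax regret up to logarithmic factors. Against an oblivious adversary it depends on the number of observations. Against a nonoblivious one, for retrospective systems, it depends on their freshness. Several questions remain.
\begin{enumerate}
\item At short horizons our bounds match only for particular families. For ordinary graphs, short horizons reward the use of costly but informative actions \cite{KC23}. What is the analogous description here?
\item With positive offsets, a nonoblivious adversary knows in advance that certain losses will be observed. Theorem~\ref{t:non} does not cover this case.
\item We assumed a fixed, known system and bounded the expected regret. Systems that vary over time, and guarantees that hold with high probability, are open.
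\item For bandits with logs of length $W$, is the long-horizon rate exactly $\sqrt{KT/W}+\sqrt{T\ln K}$?
\end{enumerate}

\appendix

\section{Technical lemmas and proofs from Section~\ref{ss:alg}}\label{app:upper}

Throughout this appendix we assume (\ref{e:eta}), arcs refer to $G^*$, and $\mas$ stands for $\mas(G^*)$. In particular $b\eta\le1$, so $H=O(\Lambda)$, and $T\ge bD$.

\subsection{Properties of the weight procedure}

The two lemmas in this subsection are deterministic and hold for arbitrary inputs. Levels never decrease, so for each $h$ the set $U$ in Step~3 can only shrink.

\begin{lemma}\label{l:cover}
For every $h<H$, we have $\sum_jz^{(h)}_j\le3\,\mas\,\Lambda$ at all times.
\end{lemma}

\begin{proof}
List the nodes by decreasing time of departure from $U$, beginning with those that never leave. Scan the list, and select a node if no previously selected node has an arc to it. Arcs between distinct selected nodes all point backward in the list, so at most $\mas$ nodes are selected. Every node $i$ has a selected in-neighbor, possibly itself, that stays in $U$ at least as long as $i$ does.

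Each iteration of the while loop therefore doubles the value of a selected node. A value starts at $1/K$ and is doubled only when it is below $1$, so this happens at most $\log_2(2K)$ times per node. Each iteration adds less than $1$ to the sum, which starts at $1$. The sum is thus at most $1+\mas\log_2(2K)\le3\,\mas\,\Lambda$.
\end{proof}

\begin{lemma}\label{l:weights}
Let $\bar f_{j,k}=f_{j,k-1}+f_{j,k}+f_{j,k+1}$. Then:
\begin{enumerate}
\item $\sum_jx_{j,k}\le1/2$, and $y_{j,k}\le x_{j,k'}$ whenever $|k-k'|\le1$;
\item $\sum_{k=1}^Ng_{i,k}\le\Lambda/\eta+(2/c)\sum_{k=1}^Nv_k$ for every $i$;
\item $-\sum_{k=1}^N\sum_j\bar f_{j,k}\,g_{j,k}\le O(\Lambda^4\mas)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta_{i,k}=\eta_{i,k}(g_{i,k}-\nu_k)$ for $k\ge1$, and let $\delta_{i,k}=v_k=0$ for $k\le0$.

\emph{Step 1: the updates are small.}
Steps~3 and~4 of the procedure give $\sum_{j\to i}y_{j,k}\ge b\,\eta_{i,k}$. At level $H$ this comes from the term $1/(KT)$. Hence $\eta_{i,k}\le\rho_{i,k}$. By (\ref{e:mas}) and (\ref{e:eta}),
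\begin{equation}\label{e:rho}
\sum_i\frac{p_{i,k}}{\rho_{i,k}}\le\frac1\eta+32\,b\,\mas\le\frac2\eta~.
\end{equation}
Since $|\tir_{i,k}|\le c/\rho_{i,k}$, it follows that $\eta\,|\sum_jp_{j,k}\tir_{j,k}|\le2c$ and $\eta v_k\le2c^2$. Therefore
\begin{equation}\label{e:small}
\eta\nu_k\le4c\qquad\text{and}\qquad|\delta_{i,k}|\le7c~.
\end{equation}
By Cauchy--Schwarz and (\ref{e:rho}), $\eta\,(\sum_jp_{j,k}\tir_{j,k})^2\le2v_k$. So $\sum_ip_{i,k}\eta_{i,k}g_{i,k}^2\le2v_k+4v_k$, and using $v_k\le c\nu_k$ we get
\begin{equation}\label{e:second}
\sum_ip_{i,k}\,\eta_{i,k}\,(g_{i,k}-\nu_k)^2\le12v_k+2\eta\nu_k^2\le20\,c\,\nu_k~.
\end{equation}

\emph{Step 2: stability.}
All weights are at least $1/(KT)$, so $|\ln(w_{i,k+1}/w_{i,k})|\le|\delta_{i,k}|\le7c$. Also $|Y_{i,k}-Y_{i,k-1}|\le7c/\eta_{i,k}$. If $h_{i,k}=h<H$, then $\eta_{i,k-4}\ge\eta^{(h)}$, and so $\min_{k'\le k-4}Y_{i,k'}>-(3\Lambda+7c)/\eta^{(h)}$. Consequently a level rises by at most one per block.

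From one block to the next, $\eta_{i,k}w_{i,k-4}$ thus changes by a factor in $[1/4,2]$, and $p_{i,k}$ by a factor in $[1/8,8]$. This gives $y_{j,k}\le x_{j,k'}$. By Lemma~\ref{l:cover}, $\sum_jf_{j,k}\le6b\eta\,\mas\,\Lambda\le0.03$. Item~1 follows.

\emph{Step 3: the total weight stays below $2$.}
Let $\sigma_i=\sum_{k'=k-4}^{k-1}|\delta_{i,k'}|$. Then $|w_{i,k}-w_{i,k-4}|\le2\sigma_iw_{i,k-4}\le w_{i,k-4}$. Using $e^x\le1+x+x^2$ for $x\le1$,
\begin{align*}
\sum_iw_{i,k}\bigl(e^{\delta_{i,k}}-1\bigr)
&\le\sum_iw_{i,k-4}\bigl(\delta_{i,k}+2\sigma_i|\delta_{i,k}|+2\delta_{i,k}^2\bigr)\\
&\le\sum_iw_{i,k-4}\Bigl(\delta_{i,k}+6\sum_{k'=k-4}^k\delta_{i,k'}^2\Bigr).
\end{align*}
Divide by $Z_k$. The linear term becomes $\sum_ip_{i,k}(g_{i,k}-\nu_k)=-\nu_k$. For $k-4\le k'\le k$, Step~2 gives $w_{i,k-4}\le2w_{i,k'-4}$ and $Z_{k'}\le32Z_k$. Hence $w_{i,k-4}/Z_k\le64\,p_{i,k'}/\eta_{i,k'}$. By (\ref{e:second}) and $\nu_{k'}\le2^{k-k'}\nu_k$, the quadratic terms contribute at most $6\cdot64\cdot20\cdot31\,c\,\nu_k\le\nu_k$.

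We conclude that $\sum_iw_{i,k}e^{\delta_{i,k}}\le\sum_iw_{i,k}$. The floor adds at most $1/T$ per update, so the total weight never exceeds $2$. Therefore, for all $k_1\le k_2$,
\begin{equation}\label{e:interval}
\sum_{k=k_1}^{k_2}\delta_{i,k}\le\ln\frac{w_{i,k_2+1}}{w_{i,k_1}}\le\Lambda~.
\end{equation}

\emph{Step 4: proof of Item 2.}
While $i$ has level $0$, inequality (\ref{e:interval}) gives $Y_{i,k}\le\Lambda/\eta$. Suppose that $i$ first has level $h\ge1$ in block $k_1$. Then $Y_{i,k_1-5}\le-3\Lambda/\eta^{(h-1)}$. The next four updates add at most $28c/\eta^{(h-1)}$, so $Y_{i,k_1-1}\le-2\Lambda/\eta^{(h-1)}=-\Lambda/\eta^{(h)}$. By (\ref{e:interval}), $Y_{i,k}\le0$ for as long as the level is $h$. Hence
\begin{equation}\label{e:Y}
Y_{i,k}\le\Lambda/\eta\qquad\text{for all $i$ and $k$.}
\end{equation}
Item~2 follows from $\sum_kg_{i,k}=Y_{i,N}+\sum_k\nu_k$ and $\sum_k\nu_k\le(2/c)\sum_kv_k$.

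\emph{Step 5: proof of Item 3.}
Fix $j$, a level $h<H$, and a shift $\tau\in\{-1,0,1\}$. For $1\le k\le N$, let $a_k$ be the value of $z^{(h)}_j$ used in the output for block $k+\tau$ if $h_{j,k+\tau}\le h$, and let $a_k=0$ otherwise. Put $a_0=0$. This sequence is nondecreasing up to some index $k^*$ and zero afterward, and we may assume $a_{k^*}>0$. Since $\nu_k\ge0$, summation by parts gives
\[
-\sum_ka_kg_{j,k}\le\sum_{k\le k^*}a_k(Y_{j,k-1}-Y_{j,k})=\sum_{k\le k^*}(a_k-a_{k-1})(Y_{j,k-1}-Y_{j,k^*})~.
\]
We have $h_{j,k^*-1}\le h$, so $Y_{j,k^*-6}>-3\Lambda/\eta^{(h)}$. The following six updates are made at level at most $h+1$, so $Y_{j,k^*}\ge-4\Lambda/\eta^{(h)}$. With (\ref{e:Y}), the sum is at most $5\Lambda a_{k^*}/\eta^{(h)}$. Multiply by $b\,\eta^{(h)}$ and add over $j$, $h$ and $\tau$. By Lemma~\ref{l:cover}, the total is at most $45\,bH\Lambda^2\mas=O(\Lambda^4\mas)$.
\end{proof}

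\subsection{Proof of Lemma~\ref{l:base}}

The history $\F_k$ determines the estimates for blocks up to $k-3$. It therefore determines the outputs of Algorithm~\ref{a:weights} for blocks up to $k+2$, and with them the probe probabilities in blocks $k-1$, $k$ and $k+1$. Given $\F_k$, the variables $J_u$ of these three blocks are thus independent, whatever the adversary does. Each $\zeta_{s,u}$ is a function of $J_u$ alone.

Fix $i$ and $k$, and write $q=q_{i,k}$ and $\rho=\rho_{i,k}$. From the definitions and $y_{j,k}\le x_{j,k'}$,
\begin{equation}\label{e:zeta}
\E_k\zeta^\circ_{s,u}=0,\qquad\sum_u\E_k\zeta_{s,u}=1,\qquad\sum_u\E_k\zeta_{s,u}^2\le\frac1q~.
\end{equation}
We also have $|A_{ji}|\le m_{ii}$, with equality when $j\to i$. Hence $q\ge m_{ii}\sum_{j\to i}y_{j,k}$, and
\begin{equation}\label{e:mq}
\frac{m_{ii}}q\le\frac1{b\rho}~.
\end{equation}

\emph{Unbiasedness.}
We claim that $\E_k[\hr_{i,k}-r_{i,k}]=0$. If the adversary is oblivious, the losses are constants. Then $\E_ke_s=\bar\ell_s$, and $e_s$ is independent of $\zeta^\circ_{s,u}$ for $u\ne s$. So the $s$-th term of (\ref{e:est}) has mean $r_i(s)$. If the system is retrospective, that term involves only variables $J_u$ with $u\ge s$. The same computation then applies after conditioning on the history before round $s$, which fixes the losses of round $s$.

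\emph{Clipping.}
Let $\Sigma=\sum_u\Sigma_u$, where $\Sigma_u=\sum_{s\in B_k}\zeta_{s,u}$. Given $\F_k$, the $\Sigma_u$ are independent, lie in $[0,m_{ii}/q]$, and have total mean $D$. The coefficient of $e_s$ in (\ref{e:est}) equals $\E_k\zeta_{s,s}+\sum_{u\ne s}\zeta_{s,u}$, which lies in $[0,1+\sum_u\zeta_{s,u}]$. Therefore
\begin{equation}\label{e:abs}
|\hr_{i,k}|\le4D+4\Sigma~.
\end{equation}
Put $\lambda=b\rho\ge1/(KT)$. By (\ref{e:mq}), $\lambda\Sigma_u\le1$. Since $e^x\le1+2x$ on $[0,1]$, we get $\E_ke^{\lambda\Sigma}\le e^{2\lambda D}$. Moreover $\rho D\le1/b\le c/24$, so (\ref{e:abs}) gives $|\hr_{i,k}|-c/\rho\le4\bigl(\Sigma-2D-c/(8\rho)\bigr)$. Using $\max\{x,0\}\le e^{\lambda x}/\lambda$,
\[
\E_k\bigl|\hr_{i,k}-\tir_{i,k}\bigr|\le\frac4\lambda\,e^{-bc/8}\le\frac1T~.
\]
As $\sum_jp_{j,k}r_{j,k}=0$, it follows that $\bigl|\E_k[g_{i,k}-r_{i,k}]\bigr|\le2/T$.

\emph{Regret.}
Given the past, the expected loss of Exp3-PROBE in a round $t\in B_k$ is
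\[
\sum_jx_{j,k}\ell_{j,t}+\pi_k\bar\ell_t=\bar\ell_t-\sum_jx_{j,k}r_j(t)\le\bar\ell_t-\sum_j\bar f_{j,k}r_j(t)+\frac1T~.
\]
Fewer than $3D$ rounds lie outside $B_1,\dots,B_N$. The regret against action $i$ is thus at most
\[
3D+1+\E\sum_{k=1}^N\Bigl(r_{i,k}-\sum_j\bar f_{j,k}r_{j,k}\Bigr)\le3D+5+\E\sum_{k=1}^N\Bigl(g_{i,k}-\sum_j\bar f_{j,k}g_{j,k}\Bigr),
\]
where we used that $\bar f_{j,k}$ is determined by $\F_k$ and $\sum_j\bar f_{j,k}\le1$. Now apply Items~2 and~3 of Lemma~\ref{l:weights}, together with $\tir_{i,k}^{\,2}\le\hr_{i,k}^{\,2}$. \qed

\subsection{Proof of Lemma~\ref{l:var}}

Keep the notation above, and write $\Gamma=\Gamma_{i,k}$. For each $u$ and $j$, let $B(u,j)=\{s\in B_k:s-u\in A_{ji}\}$. Definition (\ref{e:gamma}) says that for every vector $\phi\in\mathbb R^{B_k}$,
\begin{equation}\label{e:form}
\phi^\top\Gamma\phi=\rho\Bigl(\sum_{s\in B_k}\phi_s\Bigr)^2+\frac\rho{q^2}\sum_{u,j}y_{j,k}\Bigl(\sum_{s\in B(u,j)}\phi_s\Bigr)^2.
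\end{equation}
In particular $\Gamma$ is positive semidefinite. Its diagonal entries equal $\rho(1+1/q)$.

Let $e^\circ_s=e_s-\bar\ell_s$, so that $\E_k(e^\circ_s)^2\le4$. By (\ref{e:zeta}), $1+\sum_{u\ne s}\zeta^\circ_{s,u}=\sum_u\zeta_{s,u}-\zeta^\circ_{s,s}$. Substituting in (\ref{e:est}),
\[
\hr_{i,k}=\underbrace{\sum_u\sum_s\zeta_{s,u}\,r_i(s)}_{Q_1}-\underbrace{\sum_s\bar\ell_s\,\zeta^\circ_{s,s}}_{Q_2}+\underbrace{\sum_se^\circ_s}_{Q_3}+\underbrace{\sum_s\sum_{u\ne s}e^\circ_s\,\zeta^\circ_{s,u}}_{Q_4}~.
\]
The term $Q_1$ has mean $\sum_sr_i(s)$ and is a sum over $u$ of independent variables. The $u$-th of them has second moment at most $q^{-2}\sum_jy_{j,k}\bigl(\sum_{s\in B(u,j)}r_i(s)\bigr)^2$. By (\ref{e:form}), $\rho\,\E_kQ_1^2\le r_i^\top\Gamma r_i$.

The terms $Q_2$ and $Q_3$ are sums of independent centered variables. Hence $\E_kQ_2^2\le D/q$ by (\ref{e:zeta}), and $\E_kQ_3^2\le4D$.

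Each summand of $Q_4$ is a centered function of $J_s$ times a centered function of $J_u$. Two summands are uncorrelated unless they involve the same unordered pair $\{s,u\}$, and each pair occurs at most twice. Therefore
\[
\E_kQ_4^2\le2\sum_s\sum_{u\ne s}\E_k(e^\circ_s)^2\ \E_k\zeta_{s,u}^2\le\frac{8D}q~.
\]
Finally, $\hr_{i,k}^{\,2}\le4(Q_1^2+Q_2^2+Q_3^2+Q_4^2)$ and $\tr\Gamma=\rho D(1+1/q)$, which gives the claim. \qed

\subsection{Proof of Lemma~\ref{l:duel}}

The entries of $\Gamma_{i,k}$ are nonnegative. By (\ref{e:mq}), each row sums to at most
\[
\rho D+\frac\rho{q^2}\sum_jy_{j,k}|A_{ji}|^2\le\eta D+\frac{\rho\,m_{ii}}q\le\frac2b~.
\]
If all earlier bets in the block are at most $1/4$ in absolute value, then $|\widehat\phi_s|\le8$ for $s<t$, because $\pi_k\ge1/2$. Hence $|\beta_t|\le512/(cb)\le1/4$, and the first claim follows by induction.

Against an oblivious adversary, the estimates depend only on the variables $J_u$. We may therefore couple the two algorithms so that they have the same probes and the same distributions $p_k$.

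Condition on $\F_k$, $X$ and $X'$, and let $\phi_t=\ell_{X',t}-\ell_{X,t}$. A duel in round $t$ has expected loss $\frac12(\ell_{X,t}+\ell_{X',t})-\beta_t\phi_t$. Averaged over $X$ and $X'$, the first term is $\bar\ell_t$, which is the expected loss of Exp3-PROBE in such a round. Given the past, $\widehat\phi_s$ has mean $\phi_s$, and $J_t$ is independent of $\beta_t$. The losses are constants, so the expected saving in block $k$ is
\[
\pi_k\,\frac{32}c\sum_{s<t}\Gamma_{X,k}(s,t)\,\phi_s\phi_t
=\pi_k\,\frac{16}c\Bigl(\phi^\top\Gamma_{X,k}\,\phi-\sum_s\Gamma_{X,k}(s,s)\,\phi_s^2\Bigr)
\ge\frac8c\,\phi^\top\Gamma_{X,k}\,\phi-\frac{16}c\tr\Gamma_{X,k}~.
\]
Given $X=i$, the mean of $\phi$ over $X'$ is $r_i$. The quadratic form is convex, so Jensen's inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{t:main}}\label{app:main}

We need one more lemma. It plays the role of the bound on $\sum_ip_i/q_i$ in \cite{ACGMMS14}.

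\begin{lemma}\label{l:alpha}
For every $k$, $\ \sum_ip_{i,k}/q_{i,k}=O\bigl(\Lambda^2\alpha(M)\bigr)$.
\end{lemma}

\begin{proof}
Drop the index $k$. Since $p_i\le32y_i$, it suffices to bound $\sum_iy_i/q_i$. We have $1\le m_{ii}\le3T$ and $1/(KT)\le q_i\le3T$. So $V$ splits into $O(\Lambda^2)$ classes, on each of which $m_{ii}\in[m,2m)$ and $q_i\in[q,2q)$ for some $m$ and $q$. Fix such a class $U$, and let $m'_{ji}=\min\{m_{ji},4m\}$.

Consider a minimizer of $\sum_{j,i}m'_{ji}p_jp_i$ over distributions $p$ on $U$. If $m'_{ji}=4m$ for some $j\ne i$, then $m'_{ii}+m'_{jj}-m'_{ij}-m'_{ji}<0$. The form is then strictly concave along transfers of mass between $i$ and $j$, so these two nodes cannot both lie in the support. Thus $m'_{ji}=m_{ji}$ on the support, and the minimum is at least $1/\alpha(M)$.

Let $y(U)=\sum_{i\in U}y_i$. For $i\in U$ we have $|A_{ji}|\ge m'_{ji}/4$, and hence
\[
2q\,y(U)\ge\sum_{i\in U}y_iq_i\ge\frac14\sum_{i,j\in U}m'_{ji}\,y_jy_i\ge\frac{y(U)^2}{4\alpha(M)}~.
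\]
It follows that $\sum_{i\in U}y_i/q_i\le y(U)/q\le8\alpha(M)$.
\end{proof}

Insert Lemma~\ref{l:var} into Lemma~\ref{l:base}, and subtract the savings of Lemma~\ref{l:duel} for $k=1,\dots,N$. The terms $(8/c)\,r_i^\top\Gamma_{i,k}r_i$ cancel, and the remaining rounds contribute $O(D)$. So the regret of Exp3-DUEL is at most
\[
\frac\Lambda\eta+\frac{88}c\sum_{k=1}^N\E\Bigl[\sum_ip_{i,k}\tr\Gamma_{i,k}\Bigr]+O\bigl(D+\Lambda^4\mas\bigr).
\]
Since $\tr\Gamma_{i,k}\le\eta D(1+1/q_{i,k})$ and $ND\le T$, Lemma~\ref{l:alpha} bounds the middle term by $O\bigl(\eta T\Lambda^2(1+\alpha(M))\bigr)$. Choose
\[
\eta=\min\biggl\{\frac1{\sqrt{(1+\alpha(M))\,T\Lambda}},\ \frac1{b\,(D+200\,\mas\,\Lambda)}\biggr\}.
\]
If $\eta\ge1/T$, then (\ref{e:eta}) holds and the theorem follows. Otherwise $\Lambda/\eta>T$, and any strategy meets the stated bound. \qed

\section{Proofs from Section~\ref{ss:lower}}\label{app:lower}

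\subsection{Proof of Theorem~\ref{t:lower}}

We adapt the argument of \cite{ACFS02,ACGMMS14}, replacing the independent set by a minimizer $p$ of (\ref{e:alpha}). Write $\alpha=\alpha(M)$. If $\alpha<2$, the $\Omega(\sqrt T)$ bound suffices, so assume $\alpha\ge2$.

Let $U$ be the support of $p$. First-order optimality gives $\sum_i(m_{ji}+m_{ij})p_i=2/\alpha$ for $j\in U$. Hence
\begin{equation}\label{e:kkt}
\sum_im_{ji}\,p_i\le\frac2\alpha\qquad\text{and}\qquad p_j\le\frac1\alpha\le\frac12\qquad\text{for all }j\in U.
\end{equation}
Actions outside $U$ always have loss $1$. Under $\Pr_0$, the losses in $U$ are independent fair bits. Under $\Pr_i$, for $i\in U$, the losses of action $i$ have mean $\frac12-\varepsilon$ instead, where $\varepsilon=\frac1{10}\sqrt{\alpha/T}\le\frac1{10}$. In this proof $\E_0$ and $\E_i$ denote the corresponding expectations. Let $T_j$ count the plays of $j$, and let $T_{\mathrm{out}}$ count the plays outside $U$.

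No loss is revealed early, so $I_t$ is independent of the losses of round $t$. The regret is therefore at least $\frac12\E_0T_{\mathrm{out}}$ under $\Pr_0$, and at least $\varepsilon(T-\E_iT_i)$ under $\Pr_i$. We may thus assume $\E_0T_{\mathrm{out}}\le\sqrt{\alpha T}$.

The player sees at most $\sum_jm_{ji}T_j$ distinct losses of action $i$. Each of them, when first revealed, is independent of everything seen before. By the chain rule, the Kullback--Leibler divergence between the laws of the player's history under $\Pr_0$ and $\Pr_i$ satisfies $\mathrm{KL}_i\le4\varepsilon^2\sum_jm_{ji}\E_0T_j$. By (\ref{e:kkt}),
\[
\sum_ip_i\,\mathrm{KL}_i\le4\varepsilon^2\Bigl(\frac{2T}\alpha+\mu\,\E_0T_{\mathrm{out}}\Bigr)\le\frac{12\,\varepsilon^2T}\alpha=0.12~.
\]
The second inequality holds if $T\ge\mu^2\alpha^3$, and also if $U=V$. The inequalities of Pinsker and Jensen now give
\[
\sum_ip_i\,\E_iT_i\le\sum_ip_i\,\E_0T_i+T\sqrt{0.06}\le\frac{3T}4~.
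\]
So for some $i$ the regret under $\Pr_i$ is at least $\varepsilon T/4=\sqrt{\alpha T}/40$. \qed

\subsection{Proofs of Corollaries~\ref{c:logs} and~\ref{c:graph}}

For the upper bound in Corollary~\ref{c:logs}, shorten every log to length at most $K$. Then $D\le K$, $\mas(G^*)=K$ and $\alpha(M)\le1+\sum_i1/W_i$, and Theorem~\ref{t:main} applies.

For the lower bound, give loss $0$ to one uniformly random action and loss $1$ to the others, in all rounds. The probability that this action has been played by round $t$ is at most $t/K$. Hence the regret is $\Omega(\min\{T,K\})$, which settles the case $T\le K$. For $T>K$, note that the minimizer in (\ref{e:alpha}) is $p_i\propto1/W_i$, which has full support, and that $\alpha(M)=\sum_i1/W_i\le K$. Theorem~\ref{t:lower} then supplies the remaining term.

In Corollary~\ref{c:graph}, $M$ is $W$ times the adjacency matrix of $G$. So $G^*=G$, $\mu=W$ and $\alpha(G)/W\le\alpha(M)\le2\alpha(G)/W$. The lower bound follows from Theorem~\ref{t:lower}. For the upper bound, shorten the logs to length $\min\{W,\alpha(G)\}$, so that $D\le\mas(G)$, and apply Theorem~\ref{t:main}. \qed

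\subsection{Proof of Theorem~\ref{t:mas}}

Label the nodes $(u,v)$, with $1\le u\le\alpha$ and $1\le v\le n$, so that $(u,v')\to(u,v)$ exactly when $v'\le v$. Let $n'=\min\{n-1,\lfloor\sqrt{T/\alpha}\rfloor\}$. We use $n'$ consecutive epochs of $\alpha n'$ rounds each, and set all later losses to $0$. In the \emph{base sequence}, action $(u,v)$ has loss $1/2$ in the epochs before the $v$-th, and loss $1$ in the remaining epochs. The actions $(u,n)$ thus have loss $1/2$ in all epochs.

For $v\le n'$, let $\mathcal E_{u,v}$ be the event that some $(u,v')$ with $v'\le v$ is played during epoch $v$. Every such play costs $1/2$ in regret, and different events refer to different plays. If all these events have probability at least $1/2$ on the base sequence, the regret on that sequence is at least $\alpha n'/4$.

Otherwise, pick $(u,v)$ with $\Pr(\mathcal E_{u,v})<1/2$. Change the loss of $(u,v)$ to $0$ in epoch $v$ and to $1/2$ in later epochs. This action is now optimal in every round. Up to the end of epoch $v$, the player cannot see the change before $\mathcal E_{u,v}$ occurs. So with probability more than $1/2$ it never plays $(u,v)$ during that epoch, and the regret is again at least $\alpha n'/4$.

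Finally, $\alpha n'\ge\frac12\min\{\alpha n,\sqrt{\alpha T}\}$. \qed

\section{Proof of Theorem~\ref{t:non}}\label{app:non}

\subsection{Upper bound}

For each arc $j\to i$ of $G_d$, keep one triple of age less than $d$, taking $(j,0,0)$ for the self-loops. Discard all other triples. The resulting system has span at most $d$, its matrix $M$ is the adjacency matrix of $G_d$, and $G^*=G_d$. Run Exp3-PROBE with blocks of length $D=d$. The analysis in Appendix~\ref{app:upper} only requires $D$ to be an upper bound on the span.

Now $m_{ii}=1$, so $\Sigma_u\le1/q_{i,k}$ and $\E_k\Sigma^2\le d^2+d/q_{i,k}$. By (\ref{e:abs}), $\E_k\hr_{i,k}^{\,2}\le64d^2+32d/q_{i,k}$. Lemmas~\ref{l:base} and~\ref{l:alpha}, with $\alpha(M)\le2\alpha(G_d)$, bound the regret by
\[
\frac\Lambda\eta+O\Bigl(\eta T\Lambda^2\bigl(d+\alpha(G_d)\bigr)+d+\Lambda^4\mas(G_d)\Bigr).
\]
Tune $\eta$ as in Appendix~\ref{app:main}, with $d+\alpha(G_d)$ in place of $1+\alpha(M)$. \qed

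\subsection{Lower bound}

Let $d$ be the largest integer with $\alpha(G_d)\ge d$. Since $\alpha(G_d)$ is nonincreasing in $d$, we have $d\le\kappa\le2d+1$. If $d=1$, the $\Omega(\sqrt T)$ bound suffices. Otherwise, let $U$ be an independent set of $G_d$ of size $d$, and put
\[
B=\lfloor d/2\rfloor,\qquad n=\lfloor T/B\rfloor,\qquad\varepsilon=\frac1{8\sqrt n}~.
\]
As $T\ge B^3$, we have $\varepsilon B\le1/2$. We use $n$ blocks of $B$ rounds, and set all later losses to $0$.

The adversary draws $Z$ uniformly from $U$. It then draws independent bits $\xi_{i,k}$, one for each $i\in U$ and each block $k$. These have mean $\frac12-\varepsilon$ for $i=Z$, and mean $\frac12$ otherwise. Call $i\in U$ \emph{fresh} in round $t$ if neither $i$ nor any action outside $U$ has been played earlier in the current block. In block $k$, a fresh action $i$ has loss $\xi_{i,k}$, any other action of $U$ has loss $1/2$, and actions outside $U$ have loss $1$. For each outcome of the bits, this is a nonoblivious adversary.

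Suppose that before round $t\in$ block $k$, the player has seen a loss of $i\in U$ from that block. This observation has age less than $B\le d$. Because the system is retrospective, it was triggered by a play within the block. That play was of an in-neighbor of $i$ in $G_d$, which is either $i$ or an action outside $U$. So $i$ is not fresh in round $t$.

In other words, $\xi_{i,k}$ has no influence on the player's history while $i$ is fresh. Given $Z$, each event $\{i\text{ is fresh in round }t,\ I_t=j\}$ is therefore independent of $\xi_{i,k}$. It follows that
\[
\E\bigl[\ell_{I_t,t}-\ell_{Z,t}\bigr]=\tfrac12\Pr(I_t\notin U)+\varepsilon\,\Pr(Z\text{ is fresh in round }t,\ I_t\ne Z)~.
\]
Consider a block in which $Z$ is not played. Either some action outside $U$ is played, which contributes $1/2\ge\varepsilon B$, or $Z$ is fresh throughout, which contributes $\varepsilon B$. Hence the expected regret is at least
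\[
\varepsilon B\sum_{k=1}^n\Pr(Z\text{ is not played in block }k)~.
\]

If all bits were fair, the plays would be independent of $Z$, and each of these probabilities would be at least $1-B/d\ge1/2$. For any value of $Z$, biasing its $n$ bits changes their law by at most $\sqrt{2\varepsilon^2n}<1/4$ in total variation, by Pinsker's inequality. Each probability is thus at least $1/4$. The expected regret is at least
\[
\frac{\varepsilon Bn}4=\frac{B\sqrt n}{32}=\Omega\bigl(\sqrt{\kappa T}\bigr),
\]
and some outcome of the bits attains this bound. \qed

\end{document}
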